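# Projection onto the positive semidefinite cone with log₂(1/ε) + O(1) matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial fixed-point iterations approximate the projection $A_+$ of a symmetric matrix $A$ onto the positive semidefinite cone without factorizing $A$. Their quadratic or cubic convergence is delayed by small eigenvalues. We construct a non-stationary iteration with memory which, given $\alpha\ge\|A\|_2$ and $k\ge600$, uses $k+2$ matrix products and has spectral-norm error $O(\alpha2^{-k})$ in exact arithmetic. No spectral gap is assumed. Consequently, among polynomial methods whose coefficients do not depend on the normalized matrix, the least number of products giving relative error $\epsilon\le1/20$ for all symmetric matrices of order $n\ge2$ is $\log_2(1/\epsilon)+O(1)$ in the spectral norm and $\log_2(\sqrt n/\epsilon)+O(1)$ in the Frobenius norm. The constants in the upper bounds are absolute but very large.

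**MSC:** 15B48, 65F60, 41A10, 68Q25

**Keywords:** Positive semidefinite cone; Projection; Polynomial iterations; Nonscalar complexity

Let $A=Q\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,Q^\top$ be a real symmetric matrix, with $Q$ orthogonal. The positive semidefinite matrix nearest to $A$ in the Frobenius norm is [9]

$$A_+=Q\,\mathrm{diag}(\max\{\lambda_1,0\},\dots,\max\{\lambda_n,0\})\,Q^\top .$$

We ask how many matrix products are needed to approximate it.

Francisco and Gonçalves [8] start from $B_0=(A+\alpha I)/(2\alpha)$ and iterate $B_{j+1}=\mathcal P(B_j)$, where $\mathcal P$ is $\mathcal P_2(t)=3t^2-2t^3$ or $\mathcal P_3(t)=10t^3-15t^4+6t^5$. Their main result [8, Theorem 3.1] is that $B_jA\to A_+$ with order two or three, respectively. This convergence is not uniformly fast. Since $0\le\mathcal P_2'\le3/2$ on $[0,1]$, an eigenvalue $\frac\alpha2(2/3)^j$ leaves an error of at least $\frac\alpha8(2/3)^j$ after $j$ iterations. An error $\epsilon\alpha$ thus costs, in the worst case, about $3.42\log_2(1/\epsilon)$ products. For $\mathcal P_3$, which has slope $15/8$ and costs three products, the factor is $3.31$.

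Steeper polynomials do better. The scaled cubic iterations of Rubensson [14] and of Chen and Chow [6] have a limiting slope of about $2.60$, which corresponds to the factor $1.45$. Minimax compositions were developed by Lee et al. [11] and Amsel et al. [2], and were adapted to the projection by Kang et al. [10]. For quintics their limiting slope is about $4.26$, which corresponds to $1.44$. Further savings come from the degree-eight polynomials of Rubensson, Jarlebring and Lorentzon [15] and from the numerically optimized circuits of Du and Su [7]. The optimal product count for the related sign function is raised as an open question in [1, Section 6.3].

In the other direction, $N$ products give degree at most $2^N$, and Bernstein [3] showed that approximating $|x|$ within $\epsilon$ requires degree of order $1/\epsilon$. Hence $\log_2(1/\epsilon)-O(1)$ products are necessary. To our knowledge, none of the methods above attains this bound.

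We prove that the bound is attained up to an additive constant. Two tasks must be carried out: small eigenvalues have to be amplified at the largest rate the degree allows, and the signs of the others have to be computed to high accuracy. Leaving the second task to a final phase of fixed order would cost an unbounded number of extra products, of order $\log\log(1/\epsilon)$. Our iteration performs both tasks with the same products.

Section 1 fixes the cost model. The iteration is described in Section 2, and its convergence is proved in Section 3. Section 4 derives the optimal product counts, and Section 5 discusses limitations.

## 1. Notation and preliminaries

Let $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise, and put $x_+=xH(x)$. Then $P_+=H(A)$ is the spectral projector for the positive eigenvalues, and $A_+=P_+A$.

We use the nonscalar cost model of Paterson and Stockmeyer [13]. A real polynomial $p$ is *computable with $N$ products* if it can be obtained from $1$ and $x$ by real linear combinations and at most $N$ multiplications. In that case $\deg p\le2^N$, and $p(A)$ costs at most $N$ products of $n\times n$ matrices.

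We need two classical facts [5, Section 5.1]. Let $q$ be a real polynomial with $\deg q\le D$ and $|q|\le1$ on $[-1,1]$.

- *Chebyshev's inequality:* $|q(x)|\le(|x|+\sqrt{x^2-1})^D$ for real $x$ with $|x|\ge1$.
- *Bernstein's inequality:* $|q'(x)|\le D/\sqrt{1-x^2}$ for $|x|<1$.

**Lemma 1.1.** *Let $0<a\le1/2$. If $\deg q\le D$ and $|q(x)|\le K$ for $a\le|x|\le1$, then $|q|\le\sqrt2\,K\,3^{Da}$ on $[-1,1]$.*

**Proof.** Write $q(x)^2+q(-x)^2=R(x^2)$. Then $\deg R\le D$ and $|R|\le2K^2$ on $[a^2,1]$. Chebyshev's inequality for this interval gives

$$|R|\le2K^2\Big(\frac{1+a}{1-a}\Big)^D\le2K^2\,9^{Da}\qquad\text{on }[0,a^2].\qquad\square$$

Finally, put

$$F(y)=1-y^2,\qquad \varphi=\frac{\sqrt5-1}{2},\qquad \mu=2\varphi-1 .$$

For $y=\varphi+v$, direct calculation gives

$$F(y)=\varphi-(1+\mu)v-v^2,\qquad y(y-1)=v^2+\mu(v-1), \tag{1}$$

$$F(F(y))-y=y(1-y)(y-\varphi)(y+1+\varphi). \tag{2}$$

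The map $F$ is a decreasing bijection of $[0,1]$ that fixes $\varphi$ and exchanges $0$ and $1$. By (2), the iterates of $F\circ F$ converge to $0$ on $[0,\varphi)$ and to $1$ on $(\varphi,1]$, uniformly on compact subsets. Iterating $F$ amounts to alternating the polynomials $t^2$ and $2t-t^2$ of Niklasson's SP2 method [12].

## 2. An iteration with memory

The main sequence follows updates $b\leftarrow2b^2-\gamma$. For $\gamma=1$ this is the Chebyshev doubling formula, which multiplies a small value of $1-b$ by almost four. For $\gamma=0$ it sends a small $b$ to zero quadratically. We form $\gamma$ from earlier values of $b$, so each eigenvalue moves from the first regime to the second at a time determined by its size. From then on, the squarings are free to run $F$ on a second variable $w$, which determines the sign of that eigenvalue.

Acceleration by folding the spectrum is the idea of [14], and chains of squarings with earlier values as addends also occur in [7]. What is added here is the nearly lossless passage between the two regimes and the sharing of products between them.

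Let $\ell_m=70+\lceil m^{1/3}\rceil$. Given $k\ge600$, let $M$ be the largest multiple of four with $\sum_{m=1}^M(2\ell_m+3)\le k$. Define

$$L_m=2\ell_m+3\quad(m<M),\qquad L_M=k-\sum_{m<M}L_m,\qquad \Lambda_m=\sum_{i=1}^mL_i,$$

with $\Lambda_0=0$. The sequence $L_1,\dots,L_M$ is nondecreasing and, uniformly in $k$,

$$2m^{1/3}\le L_m=O(m^{1/3}). \tag{3}$$

The numbers $\theta_m=(6/7)^{\ell_m-1}$ satisfy

$$\sum_{m\ge1}\theta_m\le(6/7)^{69}\int_0^\infty(6/7)^{t^{1/3}}dt=\frac{6\,(6/7)^{69}}{\ln^3(7/6)}<\frac1{12}. \tag{4}$$

The algorithm is stated for polynomials in $x$, which will later be replaced by $A/\alpha$. Its stages are numbered downwards.

**Algorithm 2.1.** Set $b=1-x^2/4$, $\beta_{M+1}=1$ and $w_{M+1}=0$.

For $m=M,M-1,\dots,1$:

**Step 1)** Store $\beta_m=b$. For $i=1,\dots,\ell_m$, with $\vartheta=(6/7)^{\ell_m-i}$, update
$$b\leftarrow2b^2-(1-\vartheta)\beta_{m+1}^2-\vartheta\beta_m^2 .$$

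**Step 2)** Put
$$G_m=1-\beta_{2m},\qquad p_m=(-1)^m\,2^{-m^{3/4}}\,2^{k-1-\Lambda_{4m}}\,x\,\beta_{4m}^2,$$
except that $G_m=0$ if $2m>M$ and $p_m=0$ if $4m>M$. Compute
$$\begin{aligned}
b'&=2b^2-\beta_m^2+p_m,\\
b''&=2(b')^2-\beta_m^2+G_m\,(b'+w_{m+1}/8),\qquad v_m=8b'',\\
b'''&=2(b'')^2-\beta_m^2+\mu G_m\,(v_m-1)/32,\\
w_m&=-v_m-\mu G_m-32(b'''+\beta_m^2),
\end{aligned}$$
and set $b\leftarrow b'''$.

**Step 3)** Repeat $L_m-\ell_m-3$ times the update $b\leftarrow2b^2-\beta_m^2$.

After the last stage, put $\beta_0=b$ and return $h_k=\varphi+w_1$.

Three observations will help in reading the analysis.

(i) Stage $m$ makes $L_m$ updates of $b$, counting $b',b'',b'''$. There are $k$ updates in all.

(ii) Although $w_m$ is computed as a linear combination, substituting $b'''$ shows that
$$w_m=-(1+\mu G_m)v_m-v_m^2 . \tag{5}$$
When $G_m=1$, this says $\varphi+w_m=F(\varphi+v_m)$.

(iii) The delayed factor $G_m$ suppresses the influence of $w$ until $b$ has settled near zero. The term $p_m$, which is delayed further, then supplies the sign of $x$.

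Each update in Step 2 appears to need two products. One is enough, to any prescribed accuracy, by a perturbation argument of the kind introduced by Bini et al. [4].

**Proposition 2.1.** *The polynomial $h_k$ is a uniform limit on $[-1,1]$ of polynomials computable with $k+1$ products.*

**Proof.** One product gives $x^2$, and each update in Steps 1 and 3 takes one product. In particular, $\beta_m^2$ is the product formed in the first update of stage $m$.

An update in Step 2 has the form $2b^2+ag-\beta_m^2$, where $g$ is a linear combination of known quantities and $a$ is $0$, $x$ or $1-\beta_{2m}$. In each case $a^2$ is also a linear combination of known quantities. For a scalar $\omega>0$,

$$2\Big(b+\omega a-\frac g{4\omega}\Big)\Big(b-\omega a+\frac g{4\omega}\Big)+2\omega^2a^2=2b^2+ag-\frac{g^2}{8\omega^2}. \tag{6}$$

Use the left side of (6), which costs one product, in place of $2b^2+ag$ throughout. Step 1 is unchanged, so the exact square of each modified $\beta_m$ remains available. By the right side of (6), every quantity in the modified algorithm is a polynomial in $x$ and $\omega^{-2}$ that reduces to the original quantity when $\omega^{-2}=0$. Let $\omega\to\infty$. □

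For each $k$ we fix a polynomial $\tilde h_k$, computable with $k+1$ products, such that $|\tilde h_k-h_k|\le2^{-2^k}$ on $[-1,1]$. The approximations of $P_+$ and $A_+$ are, from now on,

$$B_k=\tilde h_k(A/\alpha),\qquad A_k=B_kA. \tag{7}$$

## 3. Convergence analysis

Fix $x\in[-1,1]$ with $x\ne0$. Denote the successive values of $b$ by $b_0,\dots,b_k$, so that $\beta_m=b_{k-\Lambda_m}$. Write the updates as

$$b_{j+1}=2b_j^2-\gamma_j+d_j,\qquad \sigma_j=1-\gamma_j .$$

Here $d_j$ is the term containing $p_m$ or $G_m$ in Step 2, and $d_j=0$ in Steps 1 and 3. An update is *admissible* if $|d_j|\le\sigma_j/8$, and a stage is admissible if all its updates are. Put

$$t_m=2^{k-1-\Lambda_m}|x|,\qquad \rho_m=2^{-2^{\ell_m}} .$$

Thus $|p_m|=2^{-m^{3/4}}t_{4m}\beta_{4m}^2$ when $4m\le M$.

**Lemma 3.1.** *Suppose that the updates producing $b_1,\dots,b_j$ are admissible. Then $|b_i|\le1$ for $i\le j$, and $0\le\sigma_j\le1$ if $j<k$. If $j=k-\Lambda_m$, then moreover:*

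*(a) $1-\beta_m\le t_m^2$, and $1-\beta_m\ge t_m^2/2$ when $t_m\le1$;*

*(b) $|\beta_m|\le\beta_{m+1}^2+\rho_{m+1}(1-\beta_{m+1}^2)$ when $m<M$.*

**Proof.** Let $\gamma,\sigma,\rho\ge0$ with $\gamma+\sigma=1$. Convexity gives $(\gamma+\rho\sigma)^2\le\gamma+\rho^2\sigma$, and therefore

$$|b|\le\gamma+\rho\sigma\quad\Longrightarrow\quad|2b^2-\gamma|\le\gamma+2\rho^2\sigma. \tag{8}$$

We show by induction that

$$0\le\sigma_i\le1,\qquad 1-|b_i|\ge\tfrac34\sigma_i . \tag{9}$$

Given (9), implication (8) with $\rho=1/4$ yields $1-|b_{i+1}|\ge\frac78\sigma_i$ if $d_i=0$, and $1-|b_{i+1}|\ge\frac34\sigma_i$ for any admissible update. Within Step 1 we have $d_i=0$ and $\sigma_{i+1}\le\frac76\sigma_i$. From the last update of Step 1 to the end of the stage, $\sigma_i$ is constant. Hence (9) propagates within a stage.

At the start of stage $m$ we have $1-\beta_{m+1}^2\le\frac87(1-|\beta_m|)$. This is trivial for $m=M$, and otherwise it holds because the preceding update has $d_i=0$. Also $1-\beta_m^2\le2(1-|\beta_m|)$. By (4), the first $\sigma_i$ of the stage is at most

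$$\big(\tfrac87+2\theta_m\big)(1-|\beta_m|)\le\tfrac43(1-|\beta_m|).$$

Every $\sigma_i$ in the stage is a convex combination of $1-\beta_{m+1}^2$ and $1-\beta_m^2$, so it lies in $[0,1]$. This proves (9) and the first assertion.

Step 3 of stage $m+1$ applies (8) at least $\ell_{m+1}$ times, starting from $\rho=1/4$. Each application squares $2\rho$, which gives (b).

For (a), put $z_i=1-b_i\ge0$ and $U_i=4^{i-1}x^2$. Then $z_0=U_0$, $U_j=t_m^2$, and

$$z_{i+1}=4z_i-2z_i^2-(\sigma_i+d_i),\qquad 0\le\sigma_i+d_i\le\tfrac98\sigma_i .$$

It follows that $z_i\le U_i$ and

$$\frac{z_j}{U_j}\ge1-\sum_{i<j}\frac{U_i}2-\frac9{32}\sum_{i<j}\frac{\sigma_i}{U_i}.$$

Let stage $r$ begin at index $\tau$. The number $1-\beta_r^2\le2U_\tau$ occurs in $\sigma_i$ only for $i\ge\tau$, and then with weight at most $\theta_r(7/6)^{i-\tau}$. By (4),

$$\sum_{i<j}\frac{\sigma_i}{U_i}\le2\sum_r\theta_r\sum_{s\ge0}\Big(\frac7{24}\Big)^s<\frac14 .$$

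If $U_j\le1$, we obtain $z_j/U_j\ge1-\frac16-\frac9{128}>\frac12$. □

The next proposition is the core of the paper. Its error bound depends on $k$ and $x$ only through $2^k|x|$.

**Proposition 3.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. If $k\ge600$, $0<|x|\le1$ and $\kappa=\log_2(2^k|x|)\ge\kappa_0$, then*

$$|h_k(x)-H(x)|\le2^{-2^{c\kappa^{1/4}}}.$$

**Proof.** Let $\nu$ be the least positive multiple of four with $t_\nu\le1/2$. It exists and is at most $M$, since $t_M=|x|/2$. From $t_m=2^{\kappa-1-\Lambda_m}$ and (3) we get

$$\kappa\le\Lambda_\nu=O(\nu^{4/3}). \tag{10}$$

By the choice of $\kappa_0$, we may thus assume that $\nu$ exceeds any given absolute constant. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to\infty$ and are uniform in $x$, $k$ and $m$. Minimality gives $t_{\nu-4}>1/2$, so

$$t_\nu\ge2^{-O(\nu^{1/3})},\qquad \tfrac12<t_0\le2^{O(\nu^{4/3})}.$$

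Put

$$\delta=2^{-2^{\nu^{1/3}/2}},$$

and note that $\delta\le2^{-\nu^2}$. By (10), it suffices to prove $|h_k(x)-H(x)|\le\delta$. We follow the stages in their order of execution and verify admissibility along the way.

*Part 1: the values $\beta_m$ become small.* In this part, a statement about $\beta_m$ assumes that stages $M,\dots,m+1$ are admissible.

Put $a_m=1-|\beta_m|$. For $m\ge\nu$, Lemma 3.1(a) gives $\beta_m\ge3/4$ and $a_m\ge t_m^2/2$. For $m<M$, Lemma 3.1(b) gives

$$a_m\ge(1-\rho_{m+1})\,a_{m+1}(2-a_{m+1})\ge\min\{1.4\,a_{m+1},\,0.7\}.$$

Consequently

$$1-\beta_m^2\ge\tfrac12\,t_{\max\{m,\nu\}}^2, \tag{11}$$

and $|\beta_m|\le0.3$ from an index $\nu-O(\nu^{1/3})$ downwards. For $m\ge\nu/8$ we have $\rho_{m+1}\le\delta^5$, so Lemma 3.1(b) also gives

$$2|\beta_m|\le\max\{(2|\beta_{m+1}|)^2,\,4\delta^5\}.$$

Another $O(\nu^{1/3})$ stages therefore bring $|\beta_m|$ below $\delta^4$. Thus there is an integer $\nu'=\nu-O(\nu^{1/3})$, with $\nu'\le\nu$, such that

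$$|\beta_m|\le\delta^4\qquad(\nu/8\le m\le\nu'). \tag{12}$$

*Part 2: stages $m\ge3\nu/4$ are admissible.* Suppose that the earlier stages are admissible, and let $r=\max\{m,\nu\}$. Then $2m\ge3r/2$ and $4m\ge3r$.

If $2m\le M$, then $\Lambda_{2m}-\Lambda_r\ge r^{4/3}$ by (3), so $0\le G_m\le t_{2m}^2\le4^{-r^{4/3}}t_r^2$. If $4m\le M$, monotonicity of the $L_i$ gives $\Lambda_{4m}\ge3\Lambda_r$, so

$$|p_m|\le t_0\,2^{-3\Lambda_r}=2^{-\Lambda_r}t_r^2/t_0\le2^{1-\Lambda_r}t_r^2 .$$

Since $\Lambda_r\ge\frac32r^{4/3}$, in all cases

$$\max\{G_m,|p_m|\}\le2^{-\nu^{4/3}}t_r^2 . \tag{13}$$

Lemma 3.1 and (5) give $|v_{m+1}|\le8$ and $|w_{m+1}|\le80$ for $m<M$, while $w_{M+1}=0$. Moreover, $|b|\le1$ as long as the updates are admissible. Taking the three updates of Step 2 in turn, we find $|d_j|\le11\cdot2^{-\nu^{4/3}}t_r^2$. By (11), each of them is admissible.

*Part 3: a reduced recurrence.* Call a stage $m\le3\nu/4$ *quiet* if all earlier stages are admissible and $|\beta_i|\le\delta^4$ for $m\le i\le\nu'$. For $m\ge\nu/8$, the second condition follows from the first by (12).

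In a quiet stage,

$$p_m=o(1),\qquad\text{and}\qquad |p_m|\le\delta^4\ \text{ if }m\le\nu/5. \tag{14}$$

Indeed, if $4m\le\nu'$, then $|p_m|\le t_0\delta^8\le\delta^4$. If $\nu'<4m\le M$, then $m>\nu/5$ and $t_{4m}\le t_{\nu'}\le2^{O(\nu^{2/3})}$, so $|p_m|\le2^{-(\nu/5)^{3/4}+O(\nu^{2/3})}$.

Throughout Step 1 of a quiet stage we have $|b|\le\delta^4$. Hence $b'=p_m+O(\delta^8)$ and

$$v_m=G_m(w_{m+1}+8p_m)+16p_m^2+O(\delta^8). \tag{15}$$

In particular, $G_mw_{m+1}=v_m+o(1)$, because $0\le G_m\le2$. It follows that

$$\text{a quiet stage with }|v_m|\le3/4\text{ is admissible.} \tag{16}$$

To see this, note that the three values of $|d_j|$ in Step 2 are at most $o(1)$, $3/32+o(1)$ and $1/32$, whereas $\sigma_j=1-o(1)$.

*Part 4: stages $\nu/4<m\le3\nu/4$.* Put $P=2^{-(\nu/4)^{3/4}}t_\nu$. Then $P=o(1)$, $P\ge2^{-O(\nu^{3/4})}$ and $\delta=o(P)$. From $\beta_\nu\ge3/4$ and (3),

$$\tfrac9{16}P\le|p_{\nu/4}|\le P,\qquad |p_m|\le P\,2^{-\nu^{1/3}(m-\nu/4)}\quad(m\ge\nu/4).$$

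By (13) and (15), $v_{3\nu/4}=O(2^{-\nu^{4/3}})$. Suppose that stage $m$ is quiet and $|v_{m+1}|\le1/10$. Then (5) gives $|w_{m+1}|\le2|v_{m+1}|$, and (15) gives

$$|v_m|\le4|v_{m+1}|+32|p_m|+\delta .$$

By (16), the stage is admissible. Summing this recurrence shows inductively that all stages in the present range are admissible and satisfy

$$|v_m|\le O\big(4^{\nu}2^{-\nu^{4/3}}\big)+O\big(2^{-\nu^{1/3}}P\big)=o(P). \tag{17}$$

*Part 5: stages $\nu/8\le m\le\nu/4$.* Put $y_m=\varphi+v_m$. In any quiet stage $m\le\nu/4$, both $G_m$ and $G_{m+1}$ equal $1+O(\delta^4)$. If also $|v_{m+1}|\le1$, then (1), (5) and (15) give

$$y_m=F(y_{m+1})+\eta_m,\qquad \eta_m=(8+o(1))\,p_m+O(\delta^4). \tag{18}$$

All values $y_m$ obtained below lie in $[-0.1,1.1]$. Thus $|v_m|\le3/4$, and (16) supplies the admissibility needed to continue the induction.

Let $s_m=(-1)^m\operatorname{sgn}x$ and $u_m=s_mv_m$. Since $s_mp_m=|p_m|$, equation (18) reads

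$$u_m=2\varphi\,u_{m+1}-s_mu_{m+1}^2+(8+o(1))|p_m|+O(\delta^4).$$

By (17), $P\le u_{\nu/4}\le9P$. Since $1.23<2\varphi<1.24$,

$$P\le u_{m+1}\le\tfrac1{10}\quad\Longrightarrow\quad1.1\,u_{m+1}\le u_m\le\tfrac17 .$$

Hence $u_m\in[1/10,1/7]$ at an index $m=\nu/4-O(\nu^{3/4})$.

Let $\chi_m=(1+s_m)/2$ and $e_m=|y_m-\chi_m|$, so that $F(\chi_{m+1})=\chi_m$. At the index just found, $y_m$ lies in a fixed compact subset of $[0,1]\setminus\{\varphi\}$, on the same side of $\varphi$ as $\chi_m$. By the uniform convergence noted after (2), and because $\eta_m=o(1)$, a bounded number of further stages gives $e_m\le1/100$. During these stages $y_m$ stays within $o(1)$ of $[0,1]$.

The map $F$ squares an error at $0$ and at most triples an error of size at most one at $1$. Therefore, if $e_{m+2}\le1/100$ and $|\eta_{m+1}|,|\eta_m|\le\eta\le1/100$, then

$$e_{m+1}\le3e_{m+2}+\eta,\qquad e_m\le18e_{m+2}^2+4\eta. \tag{19}$$

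As $\eta_m=o(1)$, the bound $1/100$ persists at every second stage, with the bound $1/25$ in between. This situation is reached while $m>\nu/5$.

For $m\le\nu/5$, (14) lets us take $\eta=O(\delta^4)$. By (19), $36e_m\le\max\{(36e_{m+2})^2,288\eta\}$, so another $O(\nu^{1/3})$ stages reduce the errors to $O(\delta^4)$. In particular,

$$e_m\le\delta^3\qquad(\nu/8\le m\le\nu/6).$$

*Part 6: the remaining stages preserve the accuracy.* We show, for $m=\lfloor\nu/7\rfloor,\dots,1$, that stage $m$ is quiet and $e_m\le\delta^3$. Part 5 covers $m\ge\nu/8$.

Suppose that stage $m$ is quiet and $e_{m+1},e_{m+2}\le\delta^3$. Then (18) holds at stages $m+1$ and $m$ with perturbations $O(\delta^4)$. By (19),

$$e_m\le18\delta^6+O(\delta^4)\le\delta^3,$$

and the stage is admissible by (16). The second identity in (1) now gives

$$b'''=\frac{v_m^2+\mu(v_m-1)}{32}+O(\delta^4)=\frac{y_m(y_m-1)}{32}+O(\delta^4),$$

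so $|b'''|\le\delta^3$. Every update in Step 3 therefore produces $|b|\le\max\{2\delta^6,\delta^8\}\le\delta^4$. Hence $|\beta_{m-1}|\le\delta^4$, and the next stage, if there is one, is quiet.

Finally, $\chi_0=H(x)$, so

$$h_k(x)=\varphi+w_1=F(y_1)+O(\delta^4)=H(x)+O(\delta^3).\qquad\square$$

We can now state the main result.

**Theorem 3.1.** *There are absolute constants $C,c,\kappa_0>0$ with the following property. Let $A$ be real symmetric, let $\alpha>0$ satisfy $\|A\|_2\le\alpha$, and let $k\ge600$. In exact arithmetic, the matrix $A_k$ in (7) is computed with at most $k+2$ matrix products, and:*

*(i) With no further assumption on the spectrum,*
$$\|A_k-A_+\|_2\le C\alpha\,2^{-k}.$$

*(ii) Suppose that $A\ne0$, let $\upsilon=\min\{|\lambda_i|:\lambda_i\ne0\}$, and suppose that $\kappa=k-\log_2(\alpha/\upsilon)\ge\kappa_0$. Then, in both the spectral and Frobenius norms,*
$$\|A_k-A_+\|\le E(\kappa)\,\|A\|,\qquad E(\kappa)=2^{-2^{c\kappa^{1/4}}}.$$
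*If $A$ is also nonsingular, then $\|B_k-P_+\|_2\le E(\kappa)$. The algorithm does not use $\upsilon$.*

**Proof.** The product count follows from Proposition 2.1.

For $|x|\le1$ we have $\log_2(2^k|x|)\le k$. After decreasing $c$ and increasing $\kappa_0$, Proposition 3.1 and the choice of $\tilde h_k$ therefore give

$$|\tilde h_k(x)-H(x)|\le E\big(\log_2(2^k|x|)\big)\qquad\text{for }2^{\kappa_0-k}\le|x|\le1. \tag{20}$$

The eigenvalues of $A_k-A_+$ are $\lambda_i\big(\tilde h_k(\lambda_i/\alpha)-H(\lambda_i)\big)$, and those of $B_k-P_+$ are $\tilde h_k(\lambda_i/\alpha)-H(\lambda_i)$. Since $E$ is decreasing, (ii) follows.

For (i), increase $\kappa_0$ so that $E(\kappa)\le2^{-\kappa}$ for $\kappa\ge\kappa_0$, and put $a=2^{\kappa_0-k}$. We may assume $a\le1/2$, since the finitely many other values of $k$ are covered by enlarging $C$. By (20),

$$|x\tilde h_k(x)-x_+|\le2^{-k}\quad\text{and}\quad|\tilde h_k(x)|\le2\qquad(a\le|x|\le1).$$

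Apply Lemma 1.1 with $D=2^{k+1}$. As $Da=2^{\kappa_0+1}$, it bounds $|\tilde h_k|$ on $[-1,1]$ by an absolute constant $K$. For $|x|\le a$, the error is then at most $(K+1)a=(K+1)2^{\kappa_0}2^{-k}$. Taking $x=\lambda_i/\alpha$ proves (i). □

By (ii), the error for a fixed matrix decreases faster than any geometric sequence in $k$. This alone is weaker than quadratic convergence, but the local order in [8] is recovered by using $B_k$ as the starting matrix of that iteration once $E(\kappa)<1/4$. Indeed, $|\mathcal P_2(t)-\chi|\le4|t-\chi|^2$ whenever $\chi\in\{0,1\}$ and $|t-\chi|\le1/2$.

## 4. Optimal number of matrix products

Let $N_2(n,\epsilon)$ be the least $N$ for which some polynomial $p$, computable with $N$ products, satisfies $\|p(A)-A_+\|_2\le\epsilon$ for every symmetric $n\times n$ matrix with $\|A\|_2=1$. Define $N_F(n,\epsilon)$ in the same way, with the Frobenius norm in both places. The latter corresponds to the relative error $\|A_k-A_+\|_F/\|A\|_F$ used in [8].

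For the spectral norm, the lower bound is Bernstein's [3], up to the value of the constant. The following variant covers both norms.

**Proposition 4.1.** *Let $0<\eta\le1/20$. If a real polynomial $p$ of degree at most $D$ satisfies $|p(x)-x_+|\le\max\{\eta,|x|/10\}$ on $[-1,1]$, then $D\ge1/(240\eta)$.*

**Proof.** Put $a=10\eta$ and $q(x)=(p(x)-p(0))/x$. Then $|q(x)-H(x)|\le1/5$ for $a\le|x|\le1$. If $Da>1$, the claim holds. Otherwise Lemma 1.1 gives $|q|\le6$ on $[-1,1]$, and Bernstein's inequality gives $|q'|\le7D$ on $[-a,a]$. Hence

$$\tfrac35\le q(a)-q(-a)\le14Da=140D\eta.\qquad\square$$

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for all $n\ge2$ and $0<\epsilon\le1/20$,*

$$\log_2\frac1\epsilon-8\le N_2(n,\epsilon)\le\log_2\frac1\epsilon+C_0,$$

$$\log_2\frac{\sqrt n}\epsilon-9\le N_F(n,\epsilon)\le\log_2\frac{\sqrt n}\epsilon+C_0 .$$

**Proof.** The upper bounds follow from Theorem 3.1(i) with $\alpha=1$, together with $\|X\|_2\le\|X\|_F\le\sqrt n\,\|X\|_2$.

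For the spectral lower bound, test $p$ on $\mathrm{diag}(x,1,0,\dots,0)$. This gives $|p(x)-x_+|\le\epsilon$ on $[-1,1]$, and Proposition 4.1 applies with $\eta=\epsilon$ and $D=2^N$.

For the Frobenius lower bound, let $0<|x|\le1$ and put

$$r=\min\{n-1,\lfloor x^{-2}\rfloor\}\ge\tfrac12\min\{n,x^{-2}\}.$$

Test $p$ on the diagonal matrix with $r$ entries equal to $x$, one entry equal to $\sqrt{1-rx^2}$, and all other entries zero. We obtain

$$|p(x)-x_+|\le\frac\epsilon{\sqrt r}\le\max\Big\{\frac{\sqrt2\,\epsilon}{\sqrt n},\,\frac{|x|}{10}\Big\}.$$

By continuity this also holds at $x=0$. Proposition 4.1 with $\eta=\sqrt2\,\epsilon/\sqrt n$ completes the proof. □

## 5. Conclusions and future work

For polynomial methods with coefficients fixed in advance, the worst-case number of matrix products needed to project onto the positive semidefinite cone has been determined up to an additive constant, in both the spectral and Frobenius norms. The optimal method needs no spectral gap, and it becomes much more accurate when a gap happens to be present.

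These are complexity results in exact arithmetic. The constants produced by the proof are very large, the budget $k$ must be chosen beforehand, and $O(k^{3/4})$ matrices are stored. Identity (6) also relies on cancellation between large terms. We therefore claim neither numerical stability nor an advantage over [7,10,15] at practical tolerances. Whether the same product count can be reached with a small additive constant, bounded storage and stable arithmetic is left open.
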